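# Near-Optimal Influence Enhancement in Undirected Networks with Uncertain Weights: A Ground State-Based Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online platform can see who is connected to whom, but it rarely knows how strongly its users affect one another. In this paper, we determine what this ignorance costs when $N$ edge modifications are chosen to maximise an agent's influence centrality in the Friedkin-Johnsen model. We consider undirected networks with symmetric tie strengths, where the strengths and the agents' attachments to their initial opinions are known only within a factor $\kappa$. We treat $\kappa$, the fraction of weight moved by a modification, and the desired agent's stubbornness as constants. First, we present a randomised algorithm that never sees the true parameters. For every admissible choice of them, its expected influence is within a factor $O(\rho\ln(8/\tau))$ of the full-information optimum $\tau$. Here $\rho$ is a resistance parameter of the graph, at most its diameter plus one. The algorithm solves $O(\log^2 n)$ Laplacian systems for $n$ agents, whatever the budget. Thereafter, we prove that this order is optimal for every $\kappa>1$, even on trees. Deterministic selection can lose a power of $n$, and so can every method once symmetry is dropped. Finally, for a fully stubborn agent and fractional modifications, we obtain one deterministic plan that is $O(\ln(8/\tau))$-optimal for all reciprocal nonlinear couplings with slopes in $[1,\kappa]$.

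## I. Introduction

In the Friedkin-Johnsen (FJ) model, each agent repeatedly balances the opinions of its neighbours against its own initial opinion [1]. The average final opinion is then a convex combination of the initial opinions of the stubborn agents. An agent's coefficient in this combination is its influence centrality, or social power [2]. A recommender system can change these coefficients by changing whom the agents listen to.

### A. Motivation

Shrinate *et al.* [3] model a recommendation as an edge modification $(a,b,d)$, which transfers part of agent $b$'s attention from $d$ to $a$. They pursue two goals. The first is to find modifications whose benefit follows from the topology, because the model parameters are difficult to measure. For this, they prove a sufficient condition for a single modification to help. The second is to find the best $N$ modifications. For this, they give heuristics that use all the parameters and have no approximation guarantee.

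A platform needs both goals at once, so we ask whether *nearly optimal modifications can be selected from the topology*. Ordinary sensitivity analysis does not answer this question. Influence is an absorption probability of a random walk, and constant-factor errors in the weights compound along the walk. We show that the exactly optimal modification for estimated weights can be worse than the true optimum by a power of $n$. We also show that a different method avoids this loss.

### B. Related literature

With known parameters and a fully stubborn influencer, the selection of targets or links is submodular, and greedy selection attains the ratio $1-1/e$ [4]–[6]. Olsen and Viglas [7] handle feedback to the desired node in the PageRank setting by separating the first arrival at that node from later returns. We use the same separation in Lemma 3.

References [8] and [9] study FJ interventions under uncertainty. Their unknowns are the initial opinions, while the interaction weights are given. Uncertain edge parameters have been studied for cascade models. He and Kempe [10] prove that robust seed selection in the independent cascade model with interval uncertainty is NP-hard to approximate within $n^{1-\varepsilon}$. Their positive result multiplies the budget by the logarithm of the number of scenarios, which for intervals is linear in the number of edges. Chen *et al.* [11] obtain solution-dependent bounds. Akbarpour *et al.* [12] measure the value of network data by comparing random and optimal seeding in contagion models. To our knowledge, no earlier work determines the worst-case cost of uncertain interaction weights for FJ influence maximisation.

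Benjamini [13] used bounded changes of conductances to alter harmonic measure drastically. Ding and Peres [14] used trees decorated with delays to make hitting and mixing times sensitive to such changes. Our main lower bound builds on their idea. Our upper bound uses two classical inequalities: the Picone inequality, which underlies the Donsker-Varadhan formula [15], and an inequality from the theory of logarithmic Sobolev constants [16]. Eigenvector-based targeting appears, for network games with known weights, in [17].

### C. Contributions

We consider connected undirected networks whose symmetric tie strengths and attachments are known within a factor $\kappa$ (Assumption 1). Each modification moves a fraction $\zeta$ of an edge's weight. The desired agent has stubbornness $\beta_s$, and $\tau$ denotes the optimum under the true parameters. Our contributions are as follows.

- First, we give a randomised selection of at most $N$ modifications whose expected influence is at least
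$$\frac{\zeta\beta_s}{50\kappa^2\rho}\cdot\frac{\tau}{\ln(8/\tau)}$$
for every admissible choice of parameters (Theorem 1). For fixed $\kappa,\zeta,\varepsilon$, enlarging the expected number of modifications by a factor $O(\rho\ln(8/\tau))$ yields at least $\beta_s(\zeta-\varepsilon)\tau$ (Theorem 2).
- Second, for a fully stubborn agent and fractional modifications, we remove both the randomisation and the factor $\rho$. The guarantee then covers unknown nonlinear couplings with bounded slopes (Theorem 3). An extension to nonlinear dynamics was proposed in [3].
- Finally, we show that the factor $\rho\ln(8/\tau)$ is unavoidable, either in influence or in budget, regardless of computing power (Theorem 4). Polynomial losses occur without randomisation (Theorem 5) or without symmetry (Theorem 6).

Reference [3] allows arbitrary digraphs. Theorem 6 shows that our guarantee cannot hold in that generality. We do not claim that the dependence on $\kappa$, $\zeta$ or $\beta_s$ is optimal.

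### D. Organisation of the paper

Sec. II collects preliminaries, and Sec. III formulates the problems. Sec. IV presents the algorithms and their guarantees. Sec. V presents the lower bounds, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

The all-ones vector is $\mathbf 1$, the indicator of a set $S$ is $\mathbf 1_S$, and $\mathbf e_b$ is a standard basis vector. The Euclidean norm is $\|\cdot\|$, and $y_+=\max(y,0)$. Inequalities, minima and maxima of vectors are entrywise. For a matrix $H$, we write $H[i,j]$ for an entry, $H[\alpha,\alpha']$ for a submatrix, and $H[\alpha]=H[\alpha,\alpha]$. Finally, $[D]=\{1,\dots,D\}$.

### B. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $n$ nodes and degrees $k_i$. We write $d\sim b$ for adjacent nodes. Each edge gives two *arcs*, and the arc $(d,b)$ means that $b$ listens to $d$. The *girth* is the length of a shortest cycle.

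We use two classical facts. For $\Delta\ge3$ and $L\ge1$, there is a $\Delta$-regular graph with girth greater than $2L+1$ and $\Delta^{O(L)}$ nodes [18]. By König's theorem, a bipartite graph of maximum degree $\Delta$ has a proper edge colouring with $\Delta$ colours.

### C. Matrix theory

Give the edges positive strengths $\omega_{ij}=\omega_{ji}$, and put $\omega_i=\sum_{j\sim i}\omega_{ij}$. Let $U$ be a non-empty proper subset of $\mathcal V$, and let $\gamma_i\ge0$ for $i\in U$. Vectors on $U$ are extended by zero to $\mathcal V$. The *grounded Laplacian* $M\in\mathbb R^{U\times U}$ is defined by
$$u^TMv=\sum_{\{i,j\}\in\mathcal E}\omega_{ij}(u_i-u_j)(v_i-v_j)+\sum_{i\in U}\gamma_iu_iv_i. \tag{1}$$
It is positive definite, $M\mathbf 1\ge0$, and $M^{-1}$ is entrywise non-negative. We write $Q(v)=v^TMv$. The entry $M^{-1}[i,i]$ is the effective resistance from $i$ to ground, when $\mathcal V\setminus U$ is grounded and each $j\in U$ has conductance $\gamma_j$ to ground.

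The next two lemmas are the classical inequalities mentioned in Sec. I-B, in the forms that we need.

**Lemma 1.** *Let $v\ge0$ and $Mv\ge0$. Let $I\subseteq U$, and let $y_b>0$ satisfy $y_b\ge v_b$ for $b\in I$. Then every $\phi\in\mathbb R^U$ satisfies*
$$\sum_{b\in I}\frac{\phi_b^2\,(Mv)_b}{y_b}\le Q(\phi).$$

*Proof.* For $t>0$ and $u=v+t\mathbf 1$, expansion gives
$$Q(\phi)-\sum_{b\in U}\frac{\phi_b^2(Mu)_b}{u_b}=\sum_{\{i,j\}\in\mathcal E,\ i,j\in U}\omega_{ij}u_iu_j\Big(\frac{\phi_i}{u_i}-\frac{\phi_j}{u_j}\Big)^2\ge0.$$
Use $Mu\ge Mv\ge0$, discard the terms outside $I$, bound $u_b$ by $y_b+t$, and let $t\to0$. ∎

**Lemma 2.** *Let $\delta\in[0,1]^U$ satisfy $M\delta\ge0$. For $t,\varepsilon\in(0,1)$, the vector $\chi_i=(\sqrt{\delta_i}-\sqrt t)_+$ satisfies*
$$Q(\chi)\le\tfrac14\ln(1/t)\,\mathbf 1^TM\delta,\qquad (1-\varepsilon)\delta_i-t/\varepsilon\le\chi_i^2\le\delta_i.$$

*Proof.* Put $z_i=\ln(\max(\delta_i,t)/t)\in[0,\ln(1/t)]$. For $\delta_j\le\delta_i$, the Cauchy-Schwarz inequality gives
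$$(\chi_i-\chi_j)^2=\Big(\int_{\delta_j}^{\delta_i}\frac{\mathbf 1_{\{y>t\}}}{2\sqrt y}\,dy\Big)^2\le\tfrac14(\delta_i-\delta_j)(z_i-z_j).$$
Likewise, $\chi_i^2\le\delta_iz_i/4$. By (1), $Q(\chi)\le z^TM\delta/4$, which gives the first claim. The lower bound on $\chi_i^2$ is trivial when $\delta_i<t$. Otherwise, it follows from $2\sqrt{t\delta_i}\le\varepsilon\delta_i+t/\varepsilon$. ∎

### D. Schur complement and Kron reduction

For $\alpha\subset U$ and $\alpha^c=U\setminus\alpha$, the Kron reduction of $M$ is
$$M[\alpha]-M[\alpha,\alpha^c]M[\alpha^c]^{-1}M[\alpha^c,\alpha].$$
Its inverse is $M^{-1}[\alpha]$. We need two reductions of the system $Mu=\mathbf 1$ when $\gamma=0$.

- Eliminating a pendant node adds $1$ to the right-hand side at its neighbour.
- Consider a path of $r$ edges of strength $\omega$ whose interior nodes have degree two. Eliminating the interior leaves an edge of strength $\omega/r$, and adds $(r-1)/2$ to the right-hand side at each end that lies in $U$.

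## III. Problem Formulation

### A. FJ model

Let $W=[w_{ij}]$ with $w_{ij}=\omega_{ij}/\omega_i$ on edges and zero elsewhere, and let $\beta=\operatorname{diag}(\beta_i)$ with $\beta_i\in[0,1]$. The opinions evolve as
$$\mathbf y(k+1)=(I-\beta)W\mathbf y(k)+\beta\mathbf y(0).$$
The desired agent $s$ has any stubbornness $\beta_s\in(0,1]$. Its influence centrality is
$$c_s=\tfrac1n\mathbf 1^T\big(I-(I-\beta)W\big)^{-1}\beta\,\mathbf e_s.$$

Consider the walk that, at node $i$, stops with probability $\beta_i$ and otherwise moves according to $W$. By the Neumann series, $c_s$ is the probability that this walk stops at $s$ when it starts at a uniformly random node; see also [4].

An *instance* consists of $\mathcal G$, the agent $s$, a set $Z\not\ni s$ of fully stubborn agents, and numbers $g_i\in[0,k_i]$ for the remaining agents $U=\mathcal V\setminus(Z\cup\{s\})$. The set $Z$ may be empty, and $U$ is non-empty. The platform knows the instance. It does not know the parameters $(\omega,\gamma)$, which we call *admissible* if they satisfy the following assumption.

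**Assumption 1.** Every edge has $\omega_{ij}=\omega_{ji}\in[1,\kappa]$. Every $i\in U$ has $\beta_i=\gamma_i/(\gamma_i+\omega_i)$ for some attachment $\gamma_i\in[g_i,\kappa g_i]$.

**Example 1.** Suppose that the platform knows the graph and which agents are stubborn. Suppose also that the strengths lie in $[1,\kappa']$ and that the stubborn agents have $\beta_i\in[0.1,0.9]$, the range simulated in [3]. Then Assumption 1 holds with $\kappa=81\kappa'$, where $g_i=k_i/9$ for stubborn agents and $g_i=0$ for the others.

Let $M$ and $Q$ correspond to the true parameters. Let $M_0$ and $Q_0$ correspond to $\omega\equiv1$ and $\gamma=g$. By (1),
$$Q_0(v)\le Q(v)\le\kappa Q_0(v). \tag{2}$$
The *resistance parameter* of the instance is
$$\rho=1+\max_{i\in U}M_0^{-1}[i,i].$$
Resistance is at most distance, so $\rho\le1+\operatorname{diam}(\mathcal G)$. Also, $\rho\le2$ if all $g_i\ge1$. Since $M^{-1}$ is positive definite, (2) implies that every entry of $M^{-1}$ is at most $\rho-1$.

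### B. Edge modifications

Fix $\zeta\in(0,1)$. Following [3], an edge modification $(a,b,d)$ involves three distinct nodes and moves the weight $\zeta w_{bd}$ from an existing arc $(d,b)$ to the arc $(a,b)$. A set $\mathcal T$ of modifications is *feasible* if its arcs $(d,b)$ are distinct. We write $c_s(\mathcal T)$ for the resulting centrality, and
$$\operatorname{OPT}_N=\max\{c_s(\mathcal T):\mathcal T\text{ feasible},\ |\mathcal T|\le N\},\qquad N\ge1.$$
This benchmark uses the true parameters and arbitrary nodes $a$. The modified network need not be symmetric.

Let $\mathcal A$ be the set of arcs $(d,b)$ with $b\in U$. A *plan* is a vector $x\in[0,\zeta]^{\mathcal A}$. Let $f_x(i)$ be the probability that the walk from $i$ reaches $s$, when each step from $b$ to $d$ is redirected to $s$ with probability $x_{db}$. Then $f_x(s)=1$, $f_x=0$ on $Z$, and
$$(\omega_b+\gamma_b)f_x(b)=\sum_{d\sim b}\omega_{bd}\big[(1-x_{db})f_x(d)+x_{db}\big],\quad b\in U. \tag{3}$$
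The function $f_x$ is non-decreasing in $x$. Put $F(x)=\frac1n\sum_if_x(i)$ and $\delta_x=f_x-f_0\ge0$. Subtracting the equation for $x=0$ from (3) gives
$$(M\delta_x)_b=\sum_{d\sim b}\omega_{bd}\,x_{db}\,(1-f_x(d))\ge0. \tag{4}$$

**Lemma 3.** *If $S$ is the set of arcs of $\mathcal A$ used by a feasible set $\mathcal T$, then $c_s(\mathcal T)\le F(\zeta\mathbf 1_S)$. Conversely, for any $S\subseteq\mathcal A$, the set $\mathcal T_S=\{(s,b,d):(d,b)\in S,\ d\ne s\}$ satisfies $c_s(\mathcal T_S)\ge\beta_sF(\zeta\mathbf 1_S)$.*

*Proof.* A modified walk that stops at $s$ must either reach $s$ without redirection or first be redirected on an arc of $S$. This event has probability $F(\zeta\mathbf 1_S)$. Under $\mathcal T_S$, the walk reaches $s$ with exactly this probability, and on arrival it stops with probability $\beta_s$. ∎

We record some consequences of (3). Let $f$ be $f_x$ or an average of such functions, and put
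$$\sigma_b=\frac{\omega_b}{\omega_b+\gamma_b},\qquad\eta_b=\frac1{k_b}\sum_{d\sim b}(1-f(d)).$$
Assumption 1 gives $\omega_b+\gamma_b\le2\kappa k_b$, $\sigma_b\ge1/(2\kappa)$ and $w_{bd}\le\kappa/k_b$. Hence
$$f(b)\ge\frac{1-\eta_b}{2\kappa},\qquad\sigma_b(1-\kappa\eta_b)\le f(b)\le\sigma_b. \tag{5}$$
If each plan in the average equals $\zeta$ on all arcs into $b$, then also
$$f(b)\ge(1-\zeta)f_0(b)+\zeta\sigma_b\ge\frac{\zeta}{2\kappa}. \tag{6}$$

### C. Problems of interest

A *topology-based rule* chooses a feasible set, possibly at random, from the instance, the budget and the constants $\kappa,\zeta$. The true parameters may depend on the rule, but not on its random choices.

**Problem 1:** *How close to $\operatorname{OPT}_N$ can a topology-based rule come, for every admissible choice of parameters?*

**Problem 2:** *How many additional modifications compensate for not knowing the parameters?*

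**Problem 3:** *Are randomisation and symmetry necessary for such guarantees?*

## IV. Influence Maximisation Using the Network Topology

The function $F$ is sensitive to the parameters, whereas the energy $Q$ changes by at most the factor $\kappa$. We therefore pass through the energy in both directions. Lemma 2 shows that the square root of any achievable increase in influence is close to a vector of low energy. Lemma 1 shows that any vector $\phi$ of low energy can be turned into influence, under all admissible parameters, by placing modifications in proportion to $\phi^2$.

### A. The capped ground state

We seek a vector in $[0,1]^U$ of large norm and energy about $B$. Without the cap at $1$, the best vector would be a multiple of the ground state of $M_0$, its eigenvector of smallest eigenvalue. Algorithm 1 adds the cap to inverse iteration.

> **Algorithm 1: Capped ground state with energy budget $B\ge1$**
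>
> *Subroutine for $\phi^\lambda$, where $\lambda>0$.* Set $v^0=\mathbf 1$. For $t=0,1,\dots$:
> - Compute $v^{t+1}=\min(\mathbf 1,M_0^{-1}v^t/\lambda)$.
> - If $\max_iv_i^{t+1}<1$, return $\phi^\lambda=0$.
> - Otherwise, if $\|v^{t+1}\|\ge\|v^t\|/2$, return $\phi^\lambda=v^{t+1}$.
>
> *Main routine.*
> 1. Start at $\lambda=n/B$, and halve $\lambda$ until $\|\phi^\lambda\|^2\ge\lambda B$.
> 2. Return $\phi=\max\big(\phi^{2\lambda},\ \sqrt{\lambda B}\,\phi^\lambda/\|\phi^\lambda\|\big)$ and $\Phi=\|\phi\|^2$.

**Lemma 4.** *Algorithm 1 solves $O(\log^2n)$ linear systems in $M_0$. Its output satisfies $\phi\in[0,1]^U$, $\Phi>0$ and $Q_0(\phi)\le4B$. Moreover, every $\chi\in[0,1]^U$ satisfies*
$$\sum_{i\in U}(\chi_i^2-\phi_i^2)_+\le\frac{2\Phi}{B}\,Q_0(\chi). \tag{7}$$

The proof is in Appendix-A. By (7), the single vector $\phi$ nearly dominates every vector of much smaller energy.

### B. Topology-based edge modifications

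> **Algorithm 2: Ground-state sampling with parameters $N$ and $B$**
>
> 1. Compute $\phi$ and $\Phi$ by Algorithm 1.
> 2. For $b\in U$, set $\pi_b=\min\{1,\ N\phi_b^2/(\Phi k_b)\}$.
> 3. Put each arc $(d,b)\in\mathcal A$ into $S$ independently with probability $\pi_b$.
> 4. Let $S'$ be a uniformly random subset of $S$ of size $\min(N,|S|)$.
> 5. Return $\mathcal T_{S'}$.

By construction, $\mathbb E|S|\le N$. The next lemma bounds the loss caused by making whole modifications at random.

**Lemma 5.** *Let $f=\mathbb Ef_{\zeta\mathbf 1_S}$ and $\delta=f-f_0$, and define $\eta_b$ from $f$. Under Assumption 1,*
$$(M\delta)_b\ge\frac\zeta\rho\,\pi_bk_b\eta_b,\qquad b\in U. \tag{8}$$

The proof is in Appendix-A. We now state the main result.

**Theorem 1.** *Run Algorithm 2 with $B=N$ on any instance. It returns at most $N$ modifications. For every choice of parameters satisfying Assumption 1, with $\tau=\operatorname{OPT}_N$,*
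$$\mathbb E\,c_s(\mathcal T_{S'})\ge\frac{\zeta\beta_s}{50\,\kappa^2\rho}\cdot\frac{\tau}{\ln(8/\tau)}.$$

The proof is in Appendix-A.

**Remark 1.** With $B=N$, the algorithm uses none of $\kappa,\zeta,\rho,\beta_s$ and $\tau$. Since $\tau\ge\beta_s/n$, the logarithm is at most $\ln(8n/\beta_s)$. Apart from the linear solves, the work is $O(|\mathcal E|+n\log^2n)$ for every budget. Our analysis assumes exact solves. The matrix $M_0$ is symmetric and diagonally dominant, so each system can be solved to high accuracy in nearly linear time [19].

Theorem 1 says little if $s$ is already almost as influential as the optimum. The next result also covers that case, and it addresses Problem 2.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$, let the parameters satisfy Assumption 1, and let $\tau=\operatorname{OPT}_{N^*}$ for some $N^*\ge1$. Suppose that*
$$N\ge\frac{128\,\kappa^5\rho}{\zeta\varepsilon^3}\,\ln\Big(\frac1{\varepsilon^2\tau}\Big)\,N^*.$$
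*Run Steps 1–3 of Algorithm 2 with $B=\zeta\varepsilon^2N/(32\kappa^3\rho)$. Then $\mathcal T_S$ has expected size at most $N$, and*
$$\mathbb E\,c_s(\mathcal T_S)\ge\beta_s\big[c_s(\emptyset)+\zeta\,(\tau-c_s(\emptyset))-6\varepsilon\tau\big].$$

The proof is in Appendix-A. It remains valid if $\rho$ is replaced throughout by an upper bound. For $\beta_s=1$ and the value $\zeta=0.9$ used in [3], the rule recovers 90% of the optimal increase, up to an error of $6\varepsilon\tau$.

### C. Fractional modifications and nonlinear dynamics

Suppose now that the platform may apply any plan $x$ with $\sum x_{db}\le\zeta N$, so that it can spread small changes over many arcs. Let $s$ be fully stubborn with opinion $1$, and let all other initial opinions be $0$. We replace (3) by the nonlinear equilibrium condition
$$\sum_{d\sim b}\Big[(1-x_{db})\,\psi_{bd}\big(f(d)-f(b)\big)+x_{db}\,\psi_{bd}\big(1-f(b)\big)\Big]=\xi_b\big(f(b)\big) \tag{9}$$
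for $b\in U$, with $f(s)=1$ and $f=0$ on $Z$.

**Assumption 2.** The functions $\psi_{bd},\xi_b:\mathbb R\to\mathbb R$ vanish at zero, and $\psi_{bd}(y)=-\psi_{db}(-y)$. All difference quotients of $\psi_{bd}$ lie in $[1,\kappa]$, and those of $\xi_b$ lie in $[g_b,\kappa g_b]$.

Linear functions give (3) again. We continue to write $F(x)$ for the average equilibrium opinion.

**Theorem 3.** *Under Assumption 2, (9) has a unique solution in $[0,1]^U$ for each plan. Compute $\pi$ by Algorithm 2 with $B=N$, and set $x_{db}=\zeta\pi_b$. This deterministic plan has total at most $\zeta N$. For all couplings satisfying Assumption 2 and all plans $x^*$ of total at most $\zeta N$,*
$$F(x)\ge\frac{\zeta}{25\,\kappa^2}\cdot\frac{F(x^*)}{\ln(8/F(x^*))}.$$

The proof is in Appendix-A.

## V. Limits of Topology-Based Edge Modifications

In this section and Appendix-B, we fix any $\kappa>1$ and $\zeta\in(0,1)$, and take $\beta_s=1$. The positive constants $c$ and $C$, and those in asymptotic notation, depend only on $\kappa$ and $\zeta$. They may change from line to line. The rules may use unlimited computation.

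**Theorem 4.** *For all integers $N,r\ge1$ and $\ell\ge C\ln(2r)$, there is an instance on a tree, with $\rho=\Theta(r)$, that has the following property. Let a topology-based rule use at most $KN$ modifications in expectation, where $K\ge1$. Then there are admissible parameters for which $\tau=\operatorname{OPT}_N$ satisfies $\ln(8/\tau)=\Theta(\ell)$, and the rule's output satisfies*
$$\mathbb E\,c_s(\mathcal T)\le\frac{CK\,\tau}{\rho\ln(8/\tau)}.$$

The proof is in Appendix-B. The case $K=1$ matches Theorem 1. For general $K$, it shows that recovering a fixed fraction of $\tau$ requires the budget factor in Theorem 2. Thus the worst-case factor in both Problems 1 and 2 has order $\rho\ln(8/\tau)$.

The last two results answer Problem 3.

**Theorem 5.** *There are arbitrarily large instances with $\rho\le2$ such that, for every single modification $(a,b,d)$, some admissible parameters give*
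$$c_s(\{(a,b,d)\})\le n^{-c}\operatorname{OPT}_1.$$

Hence every deterministic topology-based rule can lose a factor $n^c$, already for $N=1$. This includes optimising exactly, or running the heuristics of [3], with the nominal parameters.

**Theorem 6.** *Drop the requirement $\omega_{ij}=\omega_{ji}$ from Assumption 1. On every sufficiently large hypercube, there is an instance with the following property. For each $N\ge1$ and each topology-based rule using at most $N$ modifications, some strengths $\omega_{ij}\in\{1,\kappa\}$ give*
$$\operatorname{OPT}_1\ge1-\frac C{\log n},\qquad\mathbb E\,c_s(\mathcal T)\le Nn^{-c}.$$

The proofs of Theorems 5 and 6 are in Appendix-B. The hypercube has $\rho\le1+\log_2n$, so the resistance parameter does not explain the loss in Theorem 6.

## VI. Conclusion

We have determined the worst-case cost of selecting edge modifications in undirected FJ networks whose symmetric strengths and attachments are known within a constant factor. For fixed $\kappa>1$ and $\zeta$, and a fully stubborn desired agent, this cost is $\Theta(\rho\ln(8/\tau))$. Partial stubbornness adds at most a factor $1/\beta_s$ to the upper bound. Sampling from a squared capped ground state attains the bound, and neither randomisation nor symmetry can be dispensed with. The fractional version of the method also covers reciprocal nonlinear couplings with bounded slopes.

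The optimal dependence on $\kappa$ and $\beta_s$ remains open. It would also be useful to know how many observations of opinions are needed to overcome the obstruction in Theorem 6.

## Appendix-A

***Proof of Lemma 4:*** While the subroutine continues, the norm of its iterate halves and stays at least $1$. It therefore stops after $O(\log n)$ solves. We establish three properties of its output.

(a) *We have $\lambda Q_0(\phi^\lambda)\le2\|\phi^\lambda\|^2$.* This is clear if $\phi^\lambda=0$. Otherwise, $\phi^\lambda=\min(\mathbf 1,y)$ with $y=M_0^{-1}v^t/\lambda\ge0$. Capping is monotone and $1$-Lipschitz, and it fixes zero. So (1) and the stopping condition give
$$\lambda Q_0(\phi^\lambda)\le\lambda(\phi^\lambda)^TM_0y=(\phi^\lambda)^Tv^t\le2\|\phi^\lambda\|^2.$$

(b) *If $y\in[0,1]^U$ and $\lambda M_0y\le y$, then $y\le\phi^\lambda$.* We may assume $y\neq0$ and scale it up so that its largest entry is $1$. Since $M_0^{-1}\ge0$, we have $y\le M_0^{-1}y/\lambda$. Induction gives $y\le v^t$ for every $t$. Thus the subroutine does not return zero, and its output dominates $y$.

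(c) *Every $\chi\in[0,1]^U$ satisfies $\sum_i(\chi_i^2-(\phi_i^\lambda)^2)_+\le\lambda Q_0(\chi)$.* Let $y$ maximise $\|y\|^2-\lambda Q_0(y)$ over $0\le y\le\chi$. If $y_i>0$, optimality gives $\lambda(M_0y)_i\le y_i$. If $y_i=0$, the same inequality holds because $(M_0y)_i\le0$. By (b), $y\le\phi^\lambda$. The sum is therefore at most $\|\chi\|^2-\|y\|^2$, and this is at most $\lambda Q_0(\chi)$ by the optimality of $y$.

The test in the main routine fails at $\lambda=n/B$, because $|U|<n$. If $\lambda\le\min\{1/(2n),1/B\}$, then (b) applies to $y=\mathbf 1$ and the test succeeds. Hence there are $O(\log n)$ halvings.

At termination, $\|\phi^\lambda\|^2\ge\lambda B$ and $\|\phi^{2\lambda}\|^2<2\lambda B$. Thus $\phi\in[0,1]^U$ and $\Phi\ge\lambda B$. By (a), each of the two vectors defining $\phi$ has energy at most $2B$. Equation (1) gives $Q_0(\max(u,v))\le Q_0(u)+Q_0(v)$, so $Q_0(\phi)\le4B$. Finally, (c) at $2\lambda$ and $\lambda\le\Phi/B$ give (7). ∎

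***Proof of Lemma 5:*** Fix an arc $(d,b)$ and condition on the choices for all other arcs. Let $f^-$ and $f^+$ be the solutions of (3) without and with this arc in $S$. Let $M'$ be the coefficient matrix of the system for $f^-$. Subtraction gives
$$M'(f^+-f^-)=\zeta\omega_{bd}(1-f^+(d))\,\mathbf e_b.$$
The matrix $M'$ has the same diagonal as $M$, and its off-diagonal entries are $-(1-x_{ji})\omega_{ij}$. By the Neumann series, $0\le(M')^{-1}\le M^{-1}$ entrywise. Therefore
$$f^+(d)-f^-(d)\le\zeta\omega_{bd}(\rho-1)(1-f^+(d)),$$
which is also true if $d\notin U$. Since $\omega_{bd}\ge1>\zeta$, it follows that
$$\omega_{bd}(1-f^+(d))\ge\frac{1-f^-(d)}\rho.$$
By monotonicity, $\mathbb Ef^-(d)\le f(d)$. By independence, the term of this arc in (4) has expectation
$$\zeta\pi_b\,\mathbb E[\omega_{bd}(1-f^+(d))]\ge\frac\zeta\rho\,\pi_b(1-f(d)).$$
Summing over $d\sim b$ proves (8). ∎

***Proof of Theorem 1:*** Let $f,\delta,\eta$ be as in Lemma 5. Put $\bar F=\frac1n\sum_if(i)$ and $F_0=F(0)$, so that $F_0\le\bar F$.

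**Step 1: the sample achieves influence comparable to $\Phi$.** Let $I=\{b:0<\pi_b<1\}$. By (3), $f(b)>0$ whenever $\pi_b>0$. For $b\in I$, (8) and (5) give
$$(M\delta)_b\ge\frac{\zeta N}{\rho\Phi}\,\phi_b^2\,(1-2\kappa f(b)).$$
By (2) and Lemma 4, $Q(\phi)\le4\kappa N$. Lemma 1, with $v=\delta$ and $y_b=f(b)$, now yields
$$\sum_{b\in I}\frac{\phi_b^4}{f(b)}\le\frac{4\kappa\rho\Phi}\zeta+2\kappa\sum_{b\in I}\phi_b^2.$$
If $\pi_b=1$, then (6) gives $\phi_b^4/f(b)\le2\kappa\phi_b^2/\zeta$. Hence $\sum_{b:\phi_b>0}\phi_b^4/f(b)\le6\kappa\rho\Phi/\zeta$. By the Cauchy-Schwarz inequality, $\Phi^2$ is at most $n\bar F$ times this sum. Thus
$$\frac\Phi n\le\frac{6\kappa\rho}\zeta\,\bar F. \tag{10}$$

**Step 2: $\Phi$ bounds the optimum.** By Lemma 3, some plan $x^*$ of total at most $\zeta N$ has $F(x^*)\ge\tau$. By (4), the vector $\delta^*=\delta_{x^*}$ satisfies
$$M\delta^*\ge0,\qquad\mathbf 1^TM\delta^*\le\kappa N,\qquad\tfrac1n\mathbf 1^T\delta^*\ge\tau-F_0. \tag{11}$$
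Apply Lemma 2 to $\delta^*$ with $t=\tau/8$ and $\varepsilon=1/2$. Put $\Lambda=\ln(8/\tau)>2$. Then $Q_0(\chi)\le\kappa N\Lambda/4$, and (7) gives
$$\frac{\tau-F_0}2-\frac\tau4\le\frac{\|\chi\|^2}n\le\frac\Phi n\Big(1+\frac{\kappa\Lambda}2\Big)\le\frac{\kappa\Lambda\Phi}n.$$
Together with (10) and $F_0\le\bar F$, this shows that
$$\tau\le\Big(2+\frac{24\kappa^2\rho\Lambda}\zeta\Big)\bar F\le\frac{25\kappa^2\rho\Lambda}\zeta\,\bar F. \tag{12}$$

**Step 3: enforcing the budget.** This is a simple case of contention resolution [20]. Run the unmodified walk from a uniform node, and mark each step independently with probability $\zeta$. Let $A$ be the set of arcs $(d,b)\in\mathcal A$ for which some step from $b$ to $d$ is marked. Then $F(\zeta\mathbf 1_S)$ is the probability that the walk reaches $s$ or $A\cap S\ne\emptyset$.

Fix the walk and its marks, and order $A$. Condition on a given arc being the first element of $A$ that lies in $S$. The number $X$ of other elements of $S$ has conditional mean at most $N$. By Jensen's inequality, the given arc is kept in $S'$ with probability
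$$\mathbb E\min\Big(1,\frac N{1+X}\Big)\ge\mathbb E\frac N{N+X}\ge\frac12.$$
Thus $\mathbb EF(\zeta\mathbf 1_{S'})\ge\bar F/2$. Lemma 3 and (12) complete the proof. ∎

***Proof of Theorem 2:*** Use $f,\delta,\eta,\bar F,F_0$ as above, and let $\delta^*$ satisfy (11) with $N^*$ in place of $N$. Put $\Lambda=\ln(1/(\varepsilon^2\tau))$. The hypothesis gives $B\ge4\kappa^2N^*\Lambda/\varepsilon\ge1$. Define
$$I=\{b\in U:\ \pi_b<1,\ \ \delta_b<\phi_b^2,\ \ \kappa\eta_b>\varepsilon\}.$$
Lemma 1 with $y_b=\phi_b^2$ gives $\sum_{b\in I}(M\delta)_b\le4\kappa B$. By (8),
$$\sum_{b\in I}\phi_b^2\le\frac{4\kappa^2\rho B}{\varepsilon\zeta N}\,\Phi=\frac{\varepsilon\Phi}{8\kappa}. \tag{13}$$

We claim that every $b\in U\setminus I$ satisfies
$$f(b)\ge\frac{\zeta\phi_b^2}{4\kappa},\qquad\delta_b+2\varepsilon f(b)\ge\zeta\min(\delta_b^*,\phi_b^2). \tag{14}$$
By (5), $\delta^*_b\le\sigma_b-f_0(b)$. There are three cases.

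- If $\pi_b=1$, both inequalities follow from (6).
- If $\delta_b\ge\phi_b^2$, both are immediate.
- If $\kappa\eta_b\le\varepsilon$, then (5) gives $f(b)\ge(1-\varepsilon)\sigma_b\ge\sigma_b/2\ge1/(4\kappa)$. Hence $\delta_b\ge\delta_b^*-\varepsilon\sigma_b\ge\delta_b^*-2\varepsilon f(b)$.

Summing the first inequality of (14) and using (13) gives $\zeta\Phi\le8\kappa n\bar F$. Summing the second, and using (13) for the nodes of $I$, then gives
$$\frac\zeta n\sum_{b\in U}\min(\delta_b^*,\phi_b^2)\le\bar F-F_0+3\varepsilon\bar F. \tag{15}$$

Now apply Lemma 2 to $\delta^*$ with $t=\varepsilon^2\tau$. Since $\chi_b^2\le\delta^*_b$, (7) gives
$$\sum_{b\in U}\min(\delta^*_b,\phi_b^2)\ge\|\chi\|^2-\frac{\kappa N^*\Lambda}{2B}\Phi\ge n\big[(1-\varepsilon)(\tau-F_0)-\varepsilon\tau\big]-\frac{\varepsilon\Phi}{8\kappa}.$$
Combining this with (15) and $\zeta\Phi\le8\kappa n\bar F$, we obtain
$$\zeta(\tau-F_0)-2\varepsilon\tau\le\bar F-F_0+4\varepsilon\bar F.$$
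If $\bar F\le\tau$, it follows that $\bar F\ge\zeta\tau+(1-\zeta)F_0-6\varepsilon\tau$. If $\bar F>\tau$, the same bound holds because $\bar F\ge F_0$. Finally, Lemma 3 gives $F_0\ge c_s(\emptyset)$ and $\mathbb Ec_s(\mathcal T_S)\ge\beta_s\bar F$. ∎

***Proof of Theorem 3:*** Consider the map that adds to each $f(b)$ the left side of (9) minus its right side, divided by $2\kappa k_b$. By the slope bounds, it is continuous and order-preserving, and it maps $[0,1]^U$ into itself. Hence it has a fixed point.

The difference of two solutions satisfies a homogeneous linear system whose coefficients are difference quotients. In this system, each value is a substochastic combination of the neighbouring values. All these neighbours have positive weight, because $x_{db}<1$. The difference vanishes outside $U$, so connectivity and the maximum principle give uniqueness.

For any plan $x$, subtract (9) for the zero plan from (9) for $x$. With $\delta_x=f_x-f_0$, we obtain
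$$(M^x\delta_x)_b=\sum_{d\sim b}\omega'_{bd}\,x_{db}\,(1-f_x(d)),\qquad\omega'_{bd}\in[1,\kappa]. \tag{16}$$
Here $M^x$ is a grounded Laplacian. Its strength on $\{b,d\}$ is the difference quotient of $\psi_{bd}$ between $f_0(d)-f_0(b)$ and $f_x(d)-f_x(b)$. Its attachment at $b$ is the corresponding quotient of $\xi_b$. When the two arguments coincide, we take $1$ and $g_b$, respectively. By Assumption 2, these strengths are symmetric, and $M^x$ satisfies (2). In particular, $\delta_x\ge0$.

Next, write each function in (9) as its argument times a difference quotient from zero. This gives
$$2\kappa k_bf_x(b)\ge\sum_{d\sim b}\big[(1-x_{db})f_x(d)+x_{db}\big].$$
For the plan $x_{db}=\zeta\pi_b$, it follows that $f_x(b)\ge(1-\eta_b)/(2\kappa)$ and $f_x(b)\ge\zeta\pi_b/(2\kappa)$. Moreover, (16) gives (8) with $M^x$ in place of $M$ and $1$ in place of $\rho$.

These are the facts used in Step 1 of Theorem 1, so (10) holds with $1$ in place of $\rho$. Step 2 applies to $x^*$ with the matrix $M^{x^*}$ and $\tau=F(x^*)$. The two matrices may differ, because each step compares its matrix only with $M_0$. Thus (12) holds with $1$ in place of $\rho$. ∎

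## Appendix-B

Fix an integer $D$ with $D(\kappa-1)>2\kappa$. In particular, $D\ge3$. The first two constructions use the following lemma.

**Lemma 6.** *Suppose that $\beta_s=1$ and that all neighbours of $s$ lie in $Z$. Put $u=M^{-1}\mathbf 1$. For $b\in U$, let $R(b)$ be the sum, over starting nodes, of the probability that the unmodified walk visits $b$. Then $R(b)=u_b/M^{-1}[b,b]$, and every feasible $\mathcal T$ satisfies*
$$n\,c_s(\mathcal T)\le1+\sum_{(a,b,d)\in\mathcal T,\ b\in U}R(b).$$
*If $M^{-1}[b,b]\le1$, a single modification $(s,b,d)$ increases $n\,c_s$ by at least $\zeta u_b/2$.*

*Proof.* The walk from $i\in U$ visits $b$ with probability $M^{-1}[i,b]/M^{-1}[b,b]$, which gives the formula for $R$. A walk from $i\ne s$ can reach $s$ only after a redirection, so a union bound gives the inequality.

For a single modification, (4) gives $\delta=\zeta\omega_{bd}(1-\delta_d)M^{-1}\mathbf e_b$. If $d\in U$, then $M^{-1}[d,b]\le M^{-1}[b,b]\le1$, and otherwise $\delta_d=0$. In both cases, $1-\delta_d\ge1/(1+\zeta\omega_{bd})$. Hence $\mathbf 1^T\delta\ge\zeta u_b/2$. ∎

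***Proof of Theorem 4:*** Put
$$p=\frac{D\kappa}{D\kappa+D+\kappa}>\frac12,\qquad\alpha=\sqrt{\frac{1-p}p}<1,\qquad m=r^2\ell.$$
Let $h_0$ be the least positive integer with $\alpha^{h_0}\le1/r$. The hypothesis on $\ell$ lets us assume $\ell\ge2h_0/(2p-1)$.

**Step 1: the construction.** Take a rooted tree of depth $\ell$. Its root $o$ has $rD$ *up* children and $rD$ *down* children. Every other internal node has $D$ of each. Give the root height $h_0$. A node of height $h$ has up children of height $h+1$ and down children of height $\max(h-1,0)$.

A *gadget* is obtained by replacing each edge with a path of $r$ edges, and attaching $m$ pendant nodes to each internal tree node of height zero. The tree nodes at depth $\ell$ belong to $Z$. All other nodes of the gadget belong to $U$ and have $g_i=0$.

In a *fast* gadget, the paths leading to up children have strength $\kappa$. In a *slow* gadget, the paths leading to down children have strength $\kappa$. All other edges have strength $1$. The instance consists of $r\ell N$ gadgets and the node $s$, which is joined to one node of $Z$ in each gadget. This graph is a tree.

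Splitting a unit flow equally among descendants shows that the resistance to $Z$ is at most $1$ at a root. It is at most $r$ at any other tree node, and at most $2r$ everywhere. Thus $M^{-1}[o,o]\le1$ and $\rho\le3r$.

**Step 2: Kron reduction.** Eliminate the pendant and path nodes from $Mu=\mathbf 1$, as in Sec. II-D. For an internal tree node $v$, let $k_v'$ be its degree in the original tree. Let $\Omega_v\in[k_v',\kappa k_v']$ be the sum of the strengths of its paths. The reduced diagonal entry is $\Omega_v/r$, so $M^{-1}[v,v]\ge r/\Omega_v$. Hence
$$M^{-1}[o,o]\ge c,\qquad M^{-1}[v,v]\ge cr\quad(v\ne o). \tag{17}$$
The same bounds hold for $M_0$, so $\rho=\Theta(r)$.

Let $X_t$ be the walk on the reduced tree, stopped at depth $\ell$. The reduced equations say that $u_v$ is the expected sum of $\theta(X_t)$ before stopping, for the walk started at $v$, where
$$\theta(v)=\frac r{\Omega_v}\Big(1+\frac{(r-1)k'_v}2+m\mathbf 1_{\{h(v)=0\}}\Big).$$
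The root has positive height, so
$$c\,rm\,\mathbf 1_{\{h(v)=0\}}\le\theta(v)\le r^2+rm\,\mathbf 1_{\{h(v)=0\}}.$$

Each step changes the height by at most one. With probability at least $p$, the step goes to an up child in a fast gadget, and to a down child in a slow gadget. In both cases the depth has drift at least $2p-1$, so the expected number of steps is at most $\ell/(2p-1)$. Thus $u_v\le Crm\ell$ in either gadget, and $R(v)\le Crm\ell$ by (17).

**Step 3: fast gadgets.** In each step, the conditional mean of $\alpha^{h(X_t)}$ is multiplied by at most
$$p\alpha+(1-p)/\alpha=2\sqrt{p(1-p)}<1.$$
The expected number of visits to height zero, starting from $v$, is therefore at most $C\alpha^{h(v)}$. It follows that
$$u_v\le C\big(r^2\ell+rm\,\alpha^{h(v)}\big).$$
So $u_o\le Cm$, and $u_v\le Crm$ at the other tree nodes. By (17), $R(v)\le Cm$ at every internal tree node.

A walk can enter a path or a pendant node only through an adjacent internal tree node. Hence any path or pendant node $b$ has $R(b)\le r+2\max_vR(v)$, with the maximum over the internal tree nodes of its gadget. We conclude that $R\le Cm$ throughout a fast gadget, and $R\le Crm\ell$ throughout a slow one.

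**Step 4: slow gadgets.** The walk from $o$ takes at least $\ell$ steps. Its height has drift at most $-(2p-1)$ when positive, and at most $1$ at zero. Let $Y=\sum_{t<\ell}\Pr(h(X_t)=0)$. Then
$$0\le\mathbb Eh(X_\ell)\le h_0+Y-(2p-1)(\ell-Y).$$
Hence $Y\ge(2p-1)\ell/4$, and $u_o\ge c\,rm\ell$.

**Step 5: hiding the slow gadgets.** Make a uniformly random set of $N$ gadgets slow, and the others fast. Walks cannot pass between gadgets. By Lemma 6, one modification at each slow root gives $n\tau\ge cNrm\ell$ for every such choice.

The rule's output is independent of this choice. Each of its modifications therefore has its node $b$ in a slow gadget with probability at most $1/(r\ell)$. By Lemma 6 and Step 3, the average value of $n\,\mathbb Ec_s(\mathcal T)$ is at most $1+CKNm$. So some choice of slow gadgets gives
$$\mathbb Ec_s(\mathcal T)\le\frac{CK\tau}{r\ell}.$$

Finally, Lemma 6 also gives $n\tau\le CNrm\ell$. A gadget has between $r^2(2D)^\ell$ and $4rm(2D)^\ell$ nodes. Therefore
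$$\frac c{r(2D)^\ell}\le\tau\le\frac{C\ell}{(2D)^\ell},$$
and $\ln(8/\tau)=\Theta(\ell)$. Since $\rho=\Theta(r)$, the theorem follows. ∎

***Proof of Theorem 5:*** **Step 1: the construction.** For $0\le j\le\ell$, let layer $j$ consist of the words in $[D]^j\times[D+1]^{\ell-j}$. Join words in layers $j$ and $j+1$ when they agree outside position $j+1$. Each node below the top has $D$ neighbours above it. Each node above the bottom has $D+1$ neighbours below it.

Let $L=C_1\ell$, where the integer $C_1$ is chosen below. By Sec. II-B and a bipartite double cover, there is a $(2D+1)$-regular bipartite graph $\mathcal H$ with girth greater than $2L+1$ and $e^{O(L)}$ nodes. Properly colour the edges of both graphs with $2D+1$ colours. On pairs of nodes, join $(v,q)$ to $(v',q')$ when $vv'$ and $qq'$ are edges of the same colour.

The new graph has the same layer structure and degrees. A cycle in it projects to a non-backtracking closed walk in $\mathcal H$, so its girth exceeds $2L+1$. Let its top layer be $Z$, join $s$ to all of $Z$, and set $g=0$. Then $n=e^{O(\ell)}$. The upward paths from any node form a $D$-ary tree ending in $Z$. Thus all resistances to $Z$ are at most $1$, and $\rho\le2$.

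**Step 2: the optimum is large.** Let $n_j$ be the size of layer $j$. For any admissible strengths, the Cauchy-Schwarz inequality gives
$$\max_bu_b\ge\frac{\mathbf 1^TM^{-1}\mathbf 1}{|U|}\ge\frac{|U|}{\mathbf 1^TM\mathbf 1}\ge\frac{n_0}{\kappa Dn_{\ell-1}}=\frac{(1+1/D)^{\ell-1}}{\kappa D}.$$
By Lemma 6, $n\operatorname{OPT}_1\ge c(1+1/D)^\ell$.

**Step 3: any given modification can be made ineffective.** If $b\notin U$, then $c_s=1/n$. Otherwise, consider the ball of radius $L$ around $b$ in the graph without $s$. This ball is a tree. Give strength $\kappa$ to each of its edges whose end farther from $b$ lies in the higher layer. Give all other edges strength $1$.

At a node of $U$ at distance less than $L$ from $b$, the upward edges have total strength at least $(D-1)\kappa$. The downward edges have total strength at most $D+\kappa$, which is strictly smaller. So each of the first $L$ steps from $b$, until absorption, goes upward with probability at least a constant $p'>1/2$. By Hoeffding's inequality, if $L\ge2\ell/(2p'-1)$, the walk survives these steps with probability at most $\exp(-(2p'-1)^2L/8)$.

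From any node of $U$, an upward step has probability at least $1/(3\kappa)$. Hence every expected absorption time is at most $\ell(3\kappa)^\ell$. Since $u_b$ is the expected sum of $1/\omega_i\le1$ along the walk, a large enough $C_1$ gives
$$u_b\le L+e^{-(2p'-1)^2L/8}\,\ell(3\kappa)^\ell\le L+\ell.$$
Thus $R(b)\le\omega_bu_b\le C\ell$, and Lemma 6 gives $n\,c_s\le C\ell$. Step 2 and $n=e^{O(\ell)}$ complete the proof. ∎

***Proof of Theorem 6:*** Let $\mathcal V=\{0,1\}^\ell$, $s=(0,\dots,0)$ and $Z=\emptyset$. Put
$$q=\frac\kappa{1+\kappa}>\frac12,\qquad g_i=\gamma_i=\gamma=\frac{q^\ell}{\ell^2}.$$
For a hidden node $z$, set $\omega_{ij}=\kappa$ if $j$ is closer to $z$ than $i$ is, and $\omega_{ij}=1$ otherwise.

Consider the continuous-time chain on the whole hypercube with jump rates $\omega_{ij}$ and transition probabilities $P_t$, and kill it at rate $\gamma$. Until it reaches $s$ or is redirected, the FJ walk is the jump chain of this process. The expected time that the process from $i$ spends at $j$ is
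$$\Gamma_z(i,j)=\int_0^\infty e^{-\gamma t}P_t(i,j)\,dt.$$
Under $P_t$, the coordinates are independent. Each agrees with $z$ with probability within $e^{-2t}$ of $q$. Therefore $|P_t(i,z)-q^\ell|\le\ell e^{-2t}$, and
$$|\Gamma_z(i,z)-\ell^2|\le\ell/2\quad\text{for every }i.$$

Suppose that $z\ne s$, and choose a neighbour $d\ne s$ of $z$. Mark each jump from $z$ to $d$ with probability $\zeta$. Let $A_i$ be the probability of at least one marked jump, starting from $i$. Counting marked jumps and using the strong Markov property gives
$$\zeta\Gamma_z(i,z)=A_i\big(1+\zeta\Gamma_z(d,z)\big).$$
Thus $A_i\ge1-C/\ell$. Under the modification $(s,z,d)$, the walk from $i$ reaches $s$ with probability at least $A_i$. Hence $\operatorname{OPT}_1\ge1-C/\ell$.

From a uniform start, the process visits a given node $b$ with probability at most
$$(\kappa\ell+1)\cdot\frac1n\sum_i\Gamma_z(i,b),$$
because this bounds the expected number of visits. The average $\frac1n\sum_i\Gamma_z(i,b)$ depends only on the distance between $b$ and $z$. Its sum over $b$ is $1/\gamma$, and so its sum over $z$ is also $1/\gamma$.

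To stop at $s$ under $\mathcal T$, the walk must first visit, without redirection, either $s$ or the node $b$ of some modification. Averaging a union bound over a uniform $z\ne s$ gives
$$\mathbb E_z\mathbb E\,c_s(\mathcal T)\le\frac{(N+1)(\kappa\ell+1)}{\gamma(n-1)}\le CN\ell^3(2q)^{-\ell}\le Nn^{-c}$$
for large $\ell$. Some $z\ne s$ attains this bound. ∎
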